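\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Exponential Sample Complexity of Orthogonality Condition Learning in Regime-Switching Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}

Orthogonality Condition (OC) learning, the continuous-time form of TD(0), is a standard reinforcement learning method for portfolio selection. Chen, Li and Saunders observed in simulations that it recovers the market parameters of a regime-switching Mean-Variance problem. We determine how much data this takes. The number of episodes needed for local convergence is $e^{(\kappa_2+o(1))T}$, where $T$ is the investment horizon and $\kappa_2>0$ is given by an eigenvalue formula. With one regime, $\kappa_2$ is eight times the squared Sharpe ratio. The lower bound holds for all learning rates, including rates tuned with knowledge of the true market, and the result extends to power and exponential utility. When the algorithm is trained by replaying one long price path, the learned Sharpe ratios converge to the largest magnitudes allowed, even from a start at the true values. The martingale loss has the same defect. Finally, we identify which test functions remain valid along one path, and construct test functions with which OC learning converges globally to an efficient estimator.

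\section{Introduction}

The Mean-Variance (MV) problem of Markowitz (1952) was solved in continuous time by Zhou and Li (2000), and with regime switching by Zhou and Yin (2003). These solutions depend on expected returns, which are hard to estimate. Wang and Zhou (2020) therefore proposed to learn the strategy by reinforcement learning (RL).

Much of the subsequent literature rests on Jia and Zhou (2022). They showed that minimizing the mean-square temporal difference (TD) error minimizes a quadratic variation, which is the wrong target. They offered two replacements: a martingale loss, and Orthogonality Conditions (OC). Wu and Li (2024) used the first for regime-switching markets, and Zhang, Li and Zhang (2026) developed both for general regime-switching systems. Chen, Li and Saunders (2025), hereafter CLS, solved the Exploratory Mean-Variance with Regime Switching (EMVRS) problem, parameterized its value function by the market parameters, and trained these by OC learning. In simulations with a one-year horizon the parameters approached their true values. On real data, CLS trained by replaying ten-year price paths. They did not prove convergence in either setting.

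In this paper, we determine when the method works as the horizon $T$ grows. Suppose that $e^{\kappa T}$ independent episodes are available. Theorem \ref{thm:main} gives explicit exponents $0<\kappa_1<\kappa_2$. Below $\kappa_1$, the algorithm cannot reduce an overestimated Sharpe ratio. Below $\kappa_2$, it cannot do so without a nonvanishing probability of jumping out of the parameter region. Above $\kappa_2$, it converges locally. Theorem \ref{thm:replay} shows that training on one replayed path is inconsistent, for both methods of Jia and Zhou. Neither failure comes from a lack of information: with other test functions, one path gives an error of order $T^{-1/2}$ (Theorem \ref{thm:white}).

Three lines of work are closest to ours. The first is convergence theory. Huang, Jia and Zhou (2024) and Chen, Yu and Zhao (2026) prove convergence of other MV learning algorithms at a fixed horizon. Tsitsiklis and Van Roy (1997) and Mou (2025) analyze on-policy TD methods under moment conditions on the features. Our features have all moments for each $T$, but their variance is not bounded in $T$. The second is the inefficiency of least-squares TD in linear-quadratic control with additive noise (Tu and Recht, 2019; Cheikhi and Russo, 2024), where the gap to model-based estimation is polynomial. The third is exponential lower bounds caused by off-policy data (Wang, Foster and Kakade, 2021). Our bound concerns a particular algorithm, but it holds on-policy, with one wealth variable and an exactly specified value function, and its exponent is sharp. We know of no earlier result of this kind.

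We borrow several ideas. The power tails of randomly multiplied processes go back to Kesten (1973) and Goldie (1991), and Davis and Mikosch (1998) showed that such tails make sample autocorrelations inconsistent. Exponents of the form $q\Lambda'(q)-\Lambda(q)$ govern sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005) and importance sampling (Chatterjee and Diaconis, 2018). To handle signed updates and adaptive learning rates, we use the semi-log-convexity of Gaussian convolutions, as Eldan and Lee (2018) did for a different purpose.

Section \ref{sec:prelim} sets up the model and the algorithm. Section \ref{sec:main} states the main results, and Section \ref{sec:alg} gives the corrected algorithm. Section \ref{sec:num} evaluates the exponents, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

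The horizon $T$ is a positive integer, and limits in $T$ are taken with the market fixed. The regime $\alpha_t\in\{1,\dots,l\}$, $l\ge1$, is an observed irreducible Markov chain with known generator $Q$ and stationary law $\varpi$. The interest rate is zero. The stock has return $\sigma^*_{\alpha_t}dZ_t$, where
\[
dZ_t=\rho^*_{\alpha_t}dt+dW_t
\]
and $W$ is a Brownian motion independent of $\alpha$. The volatilities $\sigma_i^*>0$ and Sharpe ratios $\rho_i^*\ne0$ form the unknown parameter $\theta^*$. We write $\cM$ for the $\sigma$-field generated by the market path $(\alpha,W)$.

Fix an exploration weight $\xi>0$. For a candidate $\theta=(\sigma_i,\rho_i)_{i\le l}$, define
\[
P(t,i)=\E\Big[e^{-\int_t^T\rho_{\alpha_u}^2du}\,\Big|\,\alpha_t=i\Big],\qquad
D(t,i)=-\frac\xi2\E\Big[\int_t^T\log\frac{\pi\xi}{\sigma_{\alpha_u}^2P(u,\alpha_u)}du\,\Big|\,\alpha_t=i\Big].
\]
CLS show that in the market $\theta$ the optimal EMVRS value function and policy are
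\[
V^\theta(t,x,i)=P(t,i)(x-w)^2+D(t,i)-\lambda^2,\qquad
N\Big(-\frac{\rho_i}{\sigma_i}(x-w),\ \frac{\xi}{2\sigma_i^2P(t,i)}\Big).
\]
Here $w=z-\lambda$, with $z$ the target mean and $\lambda$ the Lagrange multiplier. The multiplier is set at the start of each episode and is held fixed in derivatives with respect to $\theta$. We only assume that $|x_0-w|$ is bounded, where $x_0$ is the initial wealth. The choice of CLS, $x_0-w=(z-x_0)/(P(0,\alpha_0)-1)$, satisfies this on the parameter sets below.

Put $a_i=\sigma_i^*/\sigma_i$. When the policy is used in the true market, wealth follows
\begin{equation}\label{eq:X}
dX_t=-a_{\alpha_t}\rho_{\alpha_t}(X_t-w)\,dZ_t+a_{\alpha_t}\sqrt{\xi/(2P(t,\alpha_t))}\,dB_t .
\end{equation}
The Brownian motion $B$ is independent of $\cM$ and carries the exploration, as in Dai, Dong and Jia (2023). The law of $(X,\alpha)$ is the same as in CLS, who merge $W$ and $B$. We keep them apart in order to study replay. The filtration of $(\alpha,W,B)$ is $(\cF_t)$.

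\subsection{OC Learning}

Let
\[
M_t=V^\theta(t,X_t,\alpha_t)-\frac\xi2\int_0^t\log\frac{\pi e\xi}{\sigma_{\alpha_u}^2P(u,\alpha_u)}du,\qquad
OC(\theta)=\int_0^T\nabla_\theta V^\theta(t,X_t,\alpha_{t-})\,dM_t .
\]
OC learning runs one episode with the current parameter and updates
\begin{equation}\label{eq:update}
\theta^{(n+1)}=\theta^{(n)}+\eta_n\,OC(\theta^{(n)}),
\end{equation}
where $\eta_n$ is a nonnegative diagonal matrix of learning rates. This is Algorithm 1 of CLS without time discretization.

Write $U_t=\sqrt{P(t,\alpha_t)}(X_t-w)$, so that $S_t=U_t^2$ is the quadratic part of the value. Define
\begin{equation}\label{eq:coef}
b_i=\rho_i^2,\quad s_i=-2a_i\rho_i,\quad g_i=(1+a_i^2)\rho_i^2-2a_i\rho_i\rho_i^*,\quad d_i=\tfrac\xi2(a_i^2-1).
\end{equation}
We often omit the argument $\alpha_t$, and a subscript $-$ denotes a left limit. It\^o's formula gives
\begin{equation}\label{eq:S}
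dS=S_-(g\,dt+s\,dW+dJ^P)+\tfrac\xi2a^2dt+a\sqrt{2\xi}\,U\,dB,\qquad dM=dS-\tfrac\xi2dt+dJ^D.
\end{equation}
Here $J^P$ and $J^D$ are the compensated sums of the relative jumps of $P(t,\alpha_t)$ and of the jumps of $D(t,\alpha_t)$. Let $A_j=-\partial\log P/\partial b_j$ and
\[
H_j(t,i)=\frac\xi2\E\Big[\int_t^TA_j(u,\alpha_u)du\,\Big|\,\alpha_t=i\Big],\qquad
O_j(t,i)=\E\Big[\int_t^T\one_{\{\alpha_u=j\}}du\,\Big|\,\alpha_t=i\Big].
\]
Differentiating $V^\theta$, we obtain
\begin{equation}\label{eq:G}
OC_{\rho_j}=-2\rho_jG_j,\quad G_j=\int_0^T(A_jS+H_j)_-\,dM,\qquad
OC_{\sigma_j}=\frac{\xi}{\sigma_j}\int_0^T(O_j)_-\,dM .
\end{equation}

\begin{remark}
The drift of $M$ is $gS+d$. It vanishes exactly when $\sigma=\sigma^*$ and $\rho_i\in\{0,\rho_i^*\}$ for each $i$. So, contrary to a statement in CLS, the martingale property has $2^l$ solutions. We exclude the spurious ones by keeping each $\rho_i$ away from zero. They play no part in the failures below.
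\end{remark}

\section{The Sample Complexity of OC Learning}\label{sec:main}

\subsection{The Critical Exponents}

The mechanism is easiest to see with $l=1$ and the exploration switched off. Then $A=T-t$, and integration by parts gives
\begin{equation}\label{eq:simple}
G=\int_0^T(T-t)S\,dS=-\frac T2S_0^2+\frac12\int_0^T\big(1-s^2(T-t)\big)S_t^2\,dt .
\end{equation}
The quadratic variation makes the integrand negative, except during the last $1/s^2$ units of time. At $\theta^*$ we still have $\E G=0$, but only because of rare paths on which $S$ is very large near $T$. A typical episode has $G<0$ and increases $|\rho|$.

To measure how rare those paths are, let $\varrho(\cdot)$ denote the Perron eigenvalue and put
\begin{equation}\label{eq:Lambda}
\beta=-\varrho(Q-\diag b),\qquad
\Lambda_\theta(q)=q\beta+\varrho\Big(Q+\diag\big(q(g_i-b_i)+\tfrac12q(q-1)s_i^2\big)\Big).
\end{equation}
This is the growth rate of the $q$-th moment of the multiplicative part of $S$. It is smooth in $(\theta,q)$ and vanishes at $q=0$. It is strictly convex in $q$, because $\varrho$ is convex and increasing in the diagonal entries, so that $\Lambda_\theta(q)-\frac12q^2\min_is_i^2$ is convex.

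\begin{definition}
A \emph{box} $K$ is a product of compact intervals on which all $\sigma_i>0$ and all $\rho_i\neq0$. It is \emph{contracting} if $\Lambda_\theta'(0)<0$ on $K$, and \emph{regular} if in addition $\Lambda_\theta(2)>0$ on $K$. On a regular box, let $p=p_\theta\in(0,2)$ be the positive zero of $\Lambda_\theta$, and set
\[
\kappa_1(\theta)=p\Lambda_\theta'(p),\qquad \kappa_2(\theta)=2\Lambda_\theta'(2)-\Lambda_\theta(2).
\]
\end{definition}

Both exponents are continuous, and $0<\kappa_1<\kappa_2$. At $\theta^*$ we have $g=0$ and hence $\Lambda_{\theta^*}(1)=0$. Thus \emph{in every market, all sufficiently small boxes around $\theta^*$ are regular}. With one regime and $\sigma=\sigma^*$, every interval on which $\rho/\rho^*>1/2$ is regular, with $\kappa_1=2(\rho^*)^2$ and $\kappa_2=8\rho^2$.

\subsection{Training on Independent Episodes}

Suppose that each update uses a fresh episode. The learning rates $\eta_n$ may depend on $T$, on all earlier episodes, and on $\theta^*$. Let $\nu$ be the first $n$ with $\theta^{(n)}\notin K$.

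\begin{theorem}\label{thm:main}
Let $K$ be a regular box and $\theta^{(0)}\in K$. Fix $\kappa,\delta>0$ and a regime $j$, and let $N=\lceil e^{\kappa T}\rceil$. Let $\mathcal E$ be the event that $|\rho_j^{(n)}|\le|\rho_j^{(0)}|-\delta$ for some $n\le N$ with $n<\nu$. As $T\to\infty$:
\begin{enumerate}
\item[(i)] If $\kappa<\min_K\kappa_1$, then $\PP(\mathcal E)\to0$, uniformly over all learning rates.
\item[(ii)] If $\kappa<\min_K\kappa_2$, there is a constant $C$ such that, uniformly over all learning rates,
\[
\PP(\mathcal E)\le C\,\PP(\nu\le N)+o(1).
\]
In particular, $\limsup\PP(\mathcal E,\ \nu>N)\le C/(1+C)<1$.
\item[(iii)] If $\theta^*$ is interior to $K$ and $\kappa>\kappa_2(\theta^*)$, there are deterministic learning rates, constant in $n$, and a neighbourhood of $\theta^*$, independent of $T$, such that for every $\theta^{(0)}$ in this neighbourhood
\[
\PP\big(\nu>N,\ |\theta^{(N)}-\theta^*|<\delta\big)\to1 .
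\]
\end{enumerate}
\end{theorem}

Say that the algorithm \emph{converges locally} if, for every small box around $\theta^*$ and every start close enough to $\theta^*$, some learning rates keep it in the box and bring it to $\theta^*$ in probability. Applying (ii) to a start with $|\rho_j^{(0)}|>|\rho_j^*|$ shows that local convergence fails for $\kappa<\kappa_2(\theta^*)$. By (iii) it holds for $\kappa>\kappa_2(\theta^*)$. In this sense the sample complexity is $e^{(\kappa_2(\theta^*)+o(1))T}$.

The usual protection against large updates is to clip them. Here clipping discards the episodes that balance the orthogonality condition, and then no amount of data helps. We call deterministic scalar rates \emph{standard} if $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

\begin{corollary}\label{cor:clip}
Let $K$ be regular and $x_T=e^{o(T)}$. Clip each coordinate of $OC$ to $[-x_T,x_T]$, use standard rates, and project the iterates onto $K$. For all large $T$ and every $j$, $|\rho_j^{(n)}|\to\max_K|\rho_j|$ almost surely as $n\to\infty$.
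\end{corollary}

The threshold is not special to the MV criterion or to exploration. Consider Merton's problem with known volatilities. For utility $\mathcal U(x)=x^\gamma/\gamma$ with $\gamma<0$, put $k=\gamma/(\gamma-1)$ and invest $\rho_ix/((1-\gamma)\sigma_i^*)$. For $\mathcal U(x)=-e^{-x}$, put $k=1$ and invest $\rho_i/\sigma_i^*$. The value function of the market $\rho$ is $V^\rho=P(t,i)\,\mathcal U(x)$, with $k\rho^2/2$ replacing $\rho^2$ in the definition of $P$. OC learning uses $OC=\int\nabla_\rho V^\rho_-\,dV^\rho$.

\begin{corollary}\label{cor:merton}
Theorem \ref{thm:main} holds for both utilities, with $\theta=\rho$ and with $b_i=k\rho_i^2/2$, $s_i=-k\rho_i$, $g_i=k\rho_i(\rho_i-\rho_i^*)$ in Eq.~\ref{eq:Lambda}. For one regime, $\kappa_2(\rho^*)=2k^2(\rho^*)^2$.
\end{corollary}

\subsection{Training on One Price Path}

With historical data, the market path is fixed and only the exploration $B$ is redrawn. The mean update is then $\E[OC(\theta)\mid\cM]$, which is the real-data loss of CLS. We also consider the martingale loss of Jia and Zhou (2022), whose update replaces $OC$ by
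\[
ML(\theta)=\int_0^T(M_T-M_t)\,\nabla_\theta V^\theta(t,X_t,\alpha_t)\,dt .
\]

\begin{theorem}\label{thm:replay}
Let $K$ be a contracting box. There is $c>0$ such that, with probability tending to one as $T\to\infty$, the market path satisfies
\[
\sgn(\rho_j)\,\E[OC_{\rho_j}(\theta)\mid\cM]\ge cT^3,\qquad
\sgn(\rho_j)\,\E[ML_{\rho_j}(\theta)\mid\cM]\ge cT^4
\]
for all $\theta\in K$ and all $j$. On such a path neither mean update has a zero in $K$. With standard rates and projection onto $K$, either algorithm gives $|\rho_j^{(n)}|\to\max_K|\rho_j|$ almost surely, for every $j$ and every start in $K$.
\end{theorem}

\begin{remark}
Contracting boxes can be large. We have $\Lambda'_\theta(0)=\beta-\sum_i\varpi_i(2a_i\rho_i\rho_i^*+a_i^2\rho_i^2)$, and $\beta\le\sum_i\varpi_i\rho_i^2$ by Jensen's inequality. So if the volatilities and the signs of the Sharpe ratios are known, every box is contracting. The limit of training is then set by the user's parameter bounds.
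\end{remark}

\section{RL Algorithm}\label{sec:alg}

\subsection{Test Functions on One Path}

In expectation, the orthogonality condition holds at $\theta^*$ for every bounded test function. Along one path it can fail, by an explicit amount.

\begin{theorem}\label{thm:test}
Let $\theta=\theta^*$. Let $\varphi(i,y)$ be bounded and measurable, with $\varphi(i,y)\to\varphi_\infty$ as $y\to\infty$ for every $i$. Then
\[
\frac1T\int_0^T\varphi(\alpha_{t-},S_{t-})\,dM_t\longrightarrow-\frac\xi2\,\varphi_\infty\quad\text{in probability.}
\]
\end{theorem}

Within this class, a test function is valid on one path exactly when it vanishes at large wealth. Even the constant function fails.

\subsection{Updating Scheme}

We normalize the test functions across replays at each date. Let $M^\circ$ be $M$ minus its compensated jumps, which can be computed from $\theta$, $Q$ and the data. Put $\psi_t=(1,S_t)^\top$ and $\Sigma_t=\E[\psi_t\psi_t^\top\mid\cM]$, and define
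\[
\begin{pmatrix}\Gamma_j^0\\ \Gamma_j^1\end{pmatrix}
=\E\Big[\int_1^T\one_{\{\alpha_t=j\}}\Sigma_t^{-1}\psi_t\,dM^\circ_t\,\Big|\,\cM\Big],\qquad
\tau_j=\int_1^T\one_{\{\alpha_t=j\}}dt .
\]
These conditional expectations are averages over replays. They require neither $\theta^*$ nor more market data, and we treat them as exact. Reweighting martingale estimating equations is a classical idea (Godambe and Heyde, 1987), and Guo, Hu, Yang and Zhu (2026) also subtract martingale increments from TD errors. The update is
\begin{equation}\label{eq:white}
\sigma_j\leftarrow\Pi_j\big(\sigma_j+\eta_n\Gamma_j^0/\tau_j\big),\qquad
\rho_j\leftarrow\rho_j-\eta_n\Gamma_j^1/(\rho_j\tau_j).
\end{equation}
Here $\Pi_j$ projects onto a compact interval of $(0,\infty)$ that contains $\sigma_j^*$, and the last quotient is extended to $\rho_j=0$ by continuity.

\begin{theorem}\label{thm:white}
Let $T\ge2$ and suppose that all $\tau_j>0$. With standard rates and any start, including wrong signs, the scheme in Eq.~\ref{eq:white} converges to
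\[
\sigma_j=\sigma_j^*,\qquad \rho_j=\hat\rho_j:=\frac1{\tau_j}\int_1^T\one_{\{\alpha_t=j\}}dZ_t .
\]
Given $\alpha$, the errors $\hat\rho_j-\rho_j^*$ are independent $N(0,1/\tau_j)$ variables and attain the Cram\'er--Rao bound for the data on $[1,T]$.
\end{theorem}

The corrected algorithm thus returns the maximum likelihood estimator, with error of order $T^{-1/2}$ from a single episode.

\section{Numerical Values}\label{sec:num}

Let $\chi(t)=\varrho(Q+t\diag((\rho_i^*)^2))$. Then $\Lambda_{\theta^*}(q)=\chi(2q^2-3q)-q\chi(-1)$, so
\[
\kappa_1(\theta^*)=\chi'(-1)-\chi(-1),\qquad \kappa_2(\theta^*)=10\chi'(2)-\chi(2).
\]
The first simulation of CLS has two regimes, unit switching rates and $\rho^*=(1,-0.5)$. There $\chi(t)=-1+5t/8+\sqrt{1+9t^2/64}$.

\begin{table}[h]\centering
\begin{tabular}{lcccc}\toprule
Market&$\kappa_1$&$\kappa_2$&$e^{\kappa_2T}$, $T=1$&$e^{\kappa_2T}$, $T=10$\\\midrule
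One regime, $\rho^*=0.4$&0.32&1.28&3.6&$3.6\times10^5$\\
One regime, $\rho^*=1$&2&8&$3.0\times10^3$&$5.5\times10^{34}$\\
CLS, two regimes&1.05&7&$1.1\times10^3$&$2.5\times10^{30}$\\\bottomrule
\end{tabular}
\caption{Critical Exponents at the True Parameters}
\end{table}

These values come from the formulas and omit subexponential factors. They indicate why success at a one-year horizon says little about a ten-year horizon. The real-data study of CLS also uses monthly trading, position limits and decoded regimes, which our theorems do not model.

\section{Conclusion}\label{sec:concl}

OC learning removes the quadratic variation from the TD objective in expectation, but the quadratic variation still controls a typical update. For MV, power and exponential criteria, we found the exact exponential number of episodes needed for local convergence. For the EMVRS problem we also showed that clipping and replay lead to wrong limits, and that normalized test functions recover the efficient estimator.

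We have not determined the episodic threshold for the martingale loss or for eligibility traces. Theorem \ref{thm:main} does not describe an unclipped algorithm after it has left the box and been projected back. Regime-dependent interest rates are another direction for future work.

\section*{Bibliography}
{\small\parindent0pt\parskip2pt

von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Ben Arous, G., Bogachev, L., and Molchanov, S. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132.

Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.

Cheikhi, D., and Russo, D. (2024). On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136.

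Chen, K., Yu, X., and Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.

Chen, Y. M., Li, B., and Saunders, D. (2025). Exploratory mean-variance portfolio optimization with regime-switching market dynamics. arXiv:2501.16659.

Dai, M., Dong, Y., and Jia, Y. (2023). Learning equilibrium mean-variance strategy. \emph{Math. Finance} 33.

Davis, R., and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. \emph{Ann. Statist.} 26.

Dembo, A., and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

Eldan, R., and Lee, J. (2018). Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167.

Godambe, V., and Heyde, C. (1987). Quasi-likelihood and optimal estimation. \emph{Int. Statist. Rev.} 55.

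Goldie, C. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1.

Guo, L., Hu, R., Yang, X., and Zhu, Y. (2026). A continuous-time actor-critic framework for jump-diffusion controls with normalizing flows. arXiv:2604.05398.

Huang, Y., Jia, Y., and Zhou, X. Y. (2024). Mean--variance portfolio selection by continuous-time reinforcement learning: algorithms, regret analysis, and empirical study. arXiv:2412.16175.

Jia, Y., and Zhou, X. Y. (2022). Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. \emph{J. Mach. Learn. Res.} 23.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131.

Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. Preprint.

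Robbins, H., and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}.

Tsitsiklis, J., and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42.

Tu, S., and Recht, B. (2019). The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. \emph{COLT}.

Wang, H., and Zhou, X. Y. (2020). Continuous-time mean--variance portfolio selection: a reinforcement learning framework. \emph{Math. Finance} 30.

Wang, R., Foster, D., and Kakade, S. (2021). What are the statistical limits of offline RL with linear function approximation? \emph{ICLR}.

Wu, B., and Li, L. (2024). Reinforcement learning for continuous-time mean-variance portfolio selection in a regime-switching market. \emph{J. Econ. Dyn. Control} 158.

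Zhang, M., Li, X., and Zhang, X. (2026). Policy evaluation and policy gradient for continuous-time Markov regime-switching systems. arXiv:2610.31094.

Zhou, X. Y., and Li, D. (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Appl. Math. Optim.} 42.

Zhou, X. Y., and Yin, G. (2003). Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model. \emph{SIAM J. Control Optim.} 42.
\par}

\appendix
\section{Proofs and Derivations}

Throughout, $T$ is large. The positive constants $c,C$ may change from line to line. They do not depend on $T$, on $\theta\in K$, on the level $x$, or on the learning rates. We write $\Lambda=\Lambda_\theta$ and drop the index $j$ from $G,A,H$ when it is fixed.

To cover Corollary \ref{cor:merton}, Sections \ref{app:basic}--\ref{app:tails} also allow $\xi=0$. In that case $H=J^D=0$, we assume $c\le S_0\le C$, and $b,g,s$ are as in that corollary. When $\xi>0$ we use only $S_0\le C$.

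\subsection{Basic Estimates}\label{app:basic}

\paragraph{Coefficients.} By the Perron--Frobenius theorem,
\[
P(t,\cdot)=e^{(T-t)(Q-\diag b)}\one=e^{-\beta(T-t)}\big(h+O(e^{-c(T-t)})\big),\qquad h>0.
\]
The leading eigenvalue is simple, so this expansion persists on a complex neighbourhood of $K$. There $\log P=-\beta(T-t)+O(1)$. Cauchy's estimates give
\begin{equation}\label{eq:AH}
A_j=\mu_j(T-t)+O(1),\qquad H_j=\tfrac14\xi\mu_j(T-t)^2+O(\xi(T-t)),
\end{equation}
where $\mu_j=\partial\beta/\partial b_j$ is positive on $K$. Since $\alpha$ mixes exponentially fast, $D(t,i)-D(t,i')=O(1)$. These bounds also hold on a smaller complex neighbourhood.

The probabilistic formula for $P$ shows that $0<A_j\le T-t$ for $t<T$. Differentiating the equation for $P$ gives
\begin{equation}\label{eq:Aode}
(\partial_t+Q)(A_jP)(t,i)=(b_iA_j(t,i)-\delta_{ij})P(t,i).
\end{equation}
Hence $|\dot A|\le C$ and $A_j(t,i)=(T-t)\delta_{ij}+O((T-t)^2)$. Also $|\dot H|=|\xi A/2+QH|\le C\xi(T-t)$.

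\paragraph{The flow.} For $u\le t$, put
\[
Y_{u,t}=\int_u^t(\beta+g-b-\tfrac12s^2)\,dv+\int_u^ts\,dW,\qquad
R_{u,t}=\frac{P(t,\alpha_t)}{P(u,\alpha_u)}e^{Y_{u,t}-\beta(t-u)}\asymp e^{Y_{u,t}} .
\]
Solving the linear wealth equation gives
\begin{equation}\label{eq:U}
U_t=R_{u,t}^{1/2}\Big(U_u+\sqrt{\xi/2}\int_u^taR_{u,v}^{-1/2}dB_v\Big).
\end{equation}
By the Feynman--Kac formula, for $q$ in a compact set,
\begin{equation}\label{eq:FK}
\E[R_{u,t}^q\mid\cF_u]\asymp e^{\Lambda(q)(t-u)} .
\end{equation}
If $t-u\ge1$, the same holds with a factor $\one_{\{\alpha_t=i\}}$ inside. Moreover, $e^{qY_{u,t}-\Lambda(q)(t-u)}h_q(\alpha_t)$ is a martingale, where $h_q>0$ is the Perron eigenvector in Eq.~\ref{eq:Lambda}.

Given $\cM$, the variable $U_t$ is Gaussian with second moment
\[
\bar S_t=R_{0,t}S_0+\frac\xi2\int_0^ta^2R_{v,t}\,dv .
\]
Splitting the integral into unit intervals and using Eq.~\ref{eq:FK}, we get
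\begin{equation}\label{eq:Smom}
\E S_t^q\le T^Ce^{\Lambda(q)^+t},\qquad 0<q\le4 .
\end{equation}
For $t\ge1$, the conditional variance of $U_t$ is at least $\frac\xi2R_{1,t}\int_0^1a^2R_{v,1}dv$. So there is an event $\mathcal H$, determined by the market up to time $1$, with $\PP(\mathcal H)\ge\frac12$ and
\begin{equation}\label{eq:seed}
\PP(S_t\ge cR_{1,t}\mid\cM)\ge\tfrac12\quad\text{on }\mathcal H,\text{ for all }t\ge1 .
\end{equation}
For $\xi=0$ this follows from $S_t=S_0R_{0,1}R_{1,t}$.

\paragraph{Unit blocks.} For $m=1,\dots,T$, block $m$ is $[u,u+1]$ with $u=T-m$. Let $n_m$ be the number of regime switches in it, and put
\[
L_m=1+n_m+\sup_{u\le t\le u+1}\Big(R_{u,t}+R_{u,t}^{-1}+\sqrt\xi\Big|\int_u^taR_{u,v}^{-1/2}dB_v\Big|\Big).
\]
Each moment of $L_m$ given $\cF_u$ is bounded by a constant. By Eq.~\ref{eq:U}, on the block,
\begin{equation}\label{eq:block}
(|U_u|-L_m)/L_m\le|U_t|\le L_m(|U_u|+L_m).
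\end{equation}
The terms $\pm L_m$ inside the parentheses can be omitted if $\xi=0$.

Consider an integral over the block against $dt$, $dW$, $dB$ or the compensated switch counts, with integrand bounded by $T^C(1+|U|)^k$. By Eq.~\ref{eq:block}, its conditional $L^2$ norm is at most $T^C(1+|U_u|)^k$. Summing over blocks and using Eq.~\ref{eq:Smom},
\begin{equation}\label{eq:Gmom}
\E|G|^r\le T^Ce^{\Lambda(2r)^+T},\qquad \E|OC_{\sigma_j}|^r\le T^Ce^{\Lambda(r)^+T},\qquad 0<r\le2 .
\end{equation}

\begin{lemma}\label{lem:weak}
On a regular box, $\E[S_t^2\wedge x]\le Cx^{1-p/2}$ for all $t\le T$ and $x>0$.
\end{lemma}

\begin{proof}
Conditional Jensen gives $\E[S_t^2\wedge x]\le\E[3\bar S_t^2\wedge x]$. We may take $\alpha$ stationary, since any initial law has bounded density with respect to $\varpi$. Then $\hat Y_v=Y_{t-v,t}$ is a Brownian motion modulated by the reversed chain, and we extend it to all $v\ge0$. The reversed generator is diagonally similar to $Q^\top$, so $\hat Y$ has the same function $\Lambda$. We have $\bar S_t\le CI$, where $I=\sup_ve^{\hat Y_v}+\int_0^\infty e^{\hat Y_v}dv$.

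Let $t_k$ be the first time $\hat Y$ equals the integer $k\ge0$. The martingale with $q=p$ gives $\PP(t_k<\infty)\le Ce^{-pk}$. Put $I_k=\int_0^\infty(e^{\hat Y_{t_k+v}-k}\wedge e)\,dv$. We have $(y\wedge e)^2\le e^2y^{p/2}$ and $\Lambda(p/2)<0$. So Minkowski's inequality and the strong Markov property give $\E[I_k^2\mid t_k<\infty]\le C$.

On $\{t_{n+1}=\infty\}$ we have $I\le\sum_{k\le n}e^k(e+I_k)\one_{\{t_k<\infty\}}$. The $L^2$ norm of this sum is at most $Ce^{n(1-p/2)}$, because $p<2$. Adding $e^{2n}\PP(t_{n+1}<\infty)$ gives $\E[I^2\wedge e^{2n}]\le Ce^{n(2-p)}$. This proves the claim for $x\ge1$, and it is trivial for $x<1$.
\end{proof}

\subsection{A Pathwise Inequality}

The next lemma extends Eq.~\ref{eq:simple}. Let $\Theta=T^3$ if $\xi>0$, and $\Theta=T$ if $\xi=0$. For a large constant $m_1$, call block $m$ \emph{good} if $m\ge m_1$, $L_m\le m^{1/100}$ and, when $\xi>0$, $S_{T-m}\ge m^{1/5}$.

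\begin{lemma}\label{lem:path}
On any box and for any fixed $r>0$, there is $c_0>0$ with $G\le-c_0\Theta+\Xi-\Xi'$, where
\[
\Xi=\Big(\int_0^TH_-dJ^D-c_0\Theta\Big)^++C\sum_{m=1}^Tm^{-r}L_m^C(1+S_{T-m}^2),\qquad
\Xi'=c\sum_{m\text{ good}}mL_m^{-4}S_{T-m}^2 .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\Psi=\frac12AS^2+HS$, which vanishes at $T$. With Eq.~\ref{eq:S},
\begin{equation}\label{eq:ibp}
\begin{split}
G={}&-\Psi_0-\int_0^T(\tfrac12\dot AS^2+\dot HS)\,dt-\sum_{t\le T}(\tfrac12\Delta A\,S^2+\Delta H\,S)-\frac12\int_0^TA_-\,d[S]\\
&-\frac\xi2\int_0^T(AS+H)\,dt+\int_0^T(AS+H)_-\,dJ^D .
\end{split}
\end{equation}
By Eq.~\ref{eq:AH}, $\Psi_0+\frac\xi2\int H\,dt\ge3c_0\Theta$ for some $c_0>0$. The term $\int H_-dJ^D$ is at most $c_0\Theta$ plus the first term of $\Xi$. Since $d[S]\ge s^2S^2dt$, the other terms contribute on block $m$ at most
\[
\zeta_m=CL_m\big(\sup S^2+\xi m\sup S\big)-cm\one_{\{m\ge m_1\}}\inf S^2 .
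\]
Write $L=L_m$ and $u=T-m$. We use Eq.~\ref{eq:block} in three cases.

If $m$ is good, then $S_u/(4L^2)\le S\le4L^2S_u$ on the block. So
\[
\zeta_m\le CL^5S_u^2+C\xi mL^3S_u-cmL^{-4}S_u^2 .
\]
We have $L^9\le m^{0.09}$ and, if $\xi>0$, $L^7\le m^{-0.13}S_u$. For large $m_1$, half of the last term absorbs the first two. This gives $\Xi'$.

If $m\ge m_1$ and $L\le m^{1/100}$ but $m$ is not good, then $\xi>0$ and $\sup S\le4m^{0.22}$. So $\zeta_m\le m^{3/2}$, and these blocks total at most $T^{5/2}\le c_0\Theta$.

In the remaining case $1\le C(L^{100}/m)^{r+1}$. Since always $\zeta_m\le CmL^9(1+S_u^2)$, this gives the sum in $\Xi$.
\end{proof}

\subsection{The Tails of One Update}\label{app:tails}

In this subsection $K$ is regular.

\begin{lemma}\label{lem:mod}
Fix $\epsilon\in(0,1)$ and let $x_1=e^{2(1-\epsilon)\Lambda'(p)T}$. Then:
\begin{enumerate}
\item[(a)] $\E[G^+\wedge x]\le Cx^{1-p/2}$ for all $x>0$;
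\item[(b)] $\PP(G<-x)\ge\frac12$ for $x\le c_0\Theta/2$, and $\PP(G<-x)\ge c(T/x)^{p/2}$ for $c_0\Theta/2\le x\le x_1$;
\item[(c)] $\E[G^+\wedge x]\le CT^{-p/2}\,x\,\PP(G<-x)$ for $0<x\le x_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r$ with $rp/2\ge2$ on $K$. The Burkholder--Davis--Gundy inequality gives $\E|\int H_-dJ^D|^6\le CT^{15}$. As $(y-c_0T^3)^+\le y^6/(c_0T^3)^5$, the first term of $\Xi$ has bounded mean. For the other terms, condition on $\cF_{T-m}$ and use Jensen's inequality and Lemma \ref{lem:weak}. This gives
\[
\E[\Xi\wedge x]\le Cx^{1-p/2}\Big(1+\sum_mm^{-rp/2}\Big)\le Cx^{1-p/2},\qquad \PP(\Xi\ge x)\le Cx^{-p/2}.
\]
Part (a) and the first claim of (b) follow. So does $\PP(G>0)\le CT^{-p/2}$.

For the second claim, let $y=C_1\sqrt{x/T}$ with $C_1$ a large constant. Then $0\le\log y\le(1-\epsilon)\Lambda'(p)T$, and $y\ge cT$ if $\xi>0$. Change measure after time $1$ by the martingale $e^{pY_{1,t}}h_p(\alpha_t)/h_p(\alpha_1)$. Under the new measure, Eq.~\ref{eq:FK} and Chernoff's bound give $Y_{1,t}/t\to\Lambda'(p)$ in probability, uniformly on $K$. So $Y_{1,\cdot}$ hits $\log y$ before $(1-\epsilon/2)T$ with new probability at least $\frac12$.

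The process $Y$ is continuous, so the original probability of this event, given $\cF_1$, is at least $cy^{-p}$. With conditional probability at least $c$, it still exceeds $\log y-1$ at the next integer time. By Eq.~\ref{eq:seed}, with probability at least $cy^{-p}$ there is an integer $u\le(1-\epsilon/3)T$ with $S_u\ge cy$.

At the first such $u$, we have $L_{T-u}\le C$ with conditional probability at least $\frac12$. Then block $T-u$ is good, and $\Xi'\ge cTy^2\ge2x$ by the choice of $C_1$. Hence
\[
\PP(G<-x)\ge\PP(\Xi'\ge2x)-\PP(\Xi\ge x)\ge(cT^{p/2}-C)x^{-p/2},
\]
which proves (b). For $x\ge c_0\Theta/2$, part (c) follows from (a) and (b). For smaller $x$, use $\E[G^+\wedge x]\le x\PP(G>0)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $\kappa<\min_K\kappa_2$, then uniformly in $x>0$ and $\theta\in K$,
\[
x^{-1}\E[G^+\wedge x]\le C\,\PP(|G|>x)+o(e^{-\kappa T}).
\]
\end{lemma}

\begin{proof}
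Choose $q_2\in(\max_Kp,2)$ with $q_2\Lambda'(q_2)-\Lambda(q_2)>\kappa$ on $K$. Write $x=e^{2yT}$ and $f(u)=\E[1\wedge e^{-u}|G|]$. The left side is at most $f(2yT)$. For $y\le\frac{23}{24}\Lambda'(p)$, use Lemma \ref{lem:mod}(c). For $y\ge\Lambda'(q_2)$, Eq.~\ref{eq:Gmom} gives $f(2yT)\le x^{-q_2/2}\E|G|^{q_2/2}=o(e^{-\kappa T})$. We prove $f(2yT)\le C\PP(|G|>x)$ for the remaining $y$.

Define $\mathcal I(y)=\max_{p\le q\le2}(qy-\Lambda(q))$ and $\mathcal Y=[\frac{23}{24}\Lambda'(p),\Lambda'(2)]$.

\emph{Step 1: a multiplicative approximation.} Let $t_1=\lfloor T/3\rfloor$ and $t_2=\lfloor2T/3\rfloor$. For $t\ge t_1$, put $\tilde U_t=R_{t_1,t}^{1/2}U_{t_1}$, $\tilde S=\tilde U^2$ and $U'=U-\tilde U$. Define
\[
\tilde G=\int_{t_2}^T(A\tilde S)_-\,d\tilde S
=S_{t_1}^2\;R_{t_1,t_2}^2\int_{t_2}^T(AR_{t_2,\cdot})_-\,dR_{t_2,\cdot},
\]
and define $\tilde f$ from $\tilde G$ as $f$ is defined from $G$.

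Let $q\in[p,2]$, so that $\Lambda(q)\ge0$. The part of $G$ on $[0,t_2]$ has $(q/2)$-th moment at most $T^Ce^{2\Lambda(q)T/3}$. On $[t_2,T]$, all integrands of $G-\tilde G$ are bounded by $CT^2(1+|U'|)(1+|U|+|\tilde U|)^3$. The process $U'$ solves Eq.~\ref{eq:U} from the value $0$ at $t_1$, so $\E|U_t'|^{2q}\le T^Ce^{2\Lambda(q)T/3}$. Apply the block estimate and H\"older's inequality with exponents $4$ and $4/3$. Since $\frac14\cdot\frac23+\frac34=\frac{11}{12}$,
\[
\E|G-\tilde G|^{q/2}\le T^Ce^{\frac{11}{12}\Lambda(q)T},\qquad \E|\tilde G|^{q/2}\le T^Ce^{\Lambda(q)T}.
\]

For $y\in\mathcal Y$ we have $\max_{p\le q\le2}(qy-\frac{11}{12}\Lambda(q))>\mathcal I(y)$. Indeed, if $y>\Lambda'(p)$, the maximizer defining $\mathcal I$ has $\Lambda(q)>0$. Otherwise $\mathcal I(y)=py$, and the new objective has positive derivative at $p$. By compactness the gap is uniform. Using $1\wedge z\le z^{q/2}$, we obtain
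\begin{equation}\label{eq:ff}
\tilde f(2yT)\le T^Ce^{-\mathcal I(y)T}\ \ (y\in\mathbb R),\qquad
|f-\tilde f|(2yT)\le e^{-(\mathcal I(y)+c)T}\ \ (y\in\mathcal Y).
\end{equation}

\emph{Step 2: a lower bound.} We claim that, uniformly on $\mathcal Y$,
\begin{equation}\label{eq:flow}
\tilde f(2yT)\ge e^{-(\mathcal I(y)+o(1))T}.
\end{equation}
For $y\le(1-\epsilon)\Lambda'(p)$ this follows from Lemma \ref{lem:mod}(b) and Eq.~\ref{eq:ff}.

Now let $y\ge\Lambda'(p)$. Up to an $\cF_{T-1}$-measurable term, $\tilde G$ equals $\tilde S_{T-1}^2\Gamma$, where $\Gamma=\int_{T-1}^T(AR_{T-1,\cdot})_-dR_{T-1,\cdot}$. The conditional law of $\Gamma$ depends only on $\theta$ and $\alpha_{T-1}$, and is weakly continuous in $\theta$. If no switch occurs in the last block, then
\[
\Gamma=-\tfrac12A(T-1,\alpha_{T-1})-\tfrac12\int_{T-1}^T(\dot A+s^2A)R_{T-1,t}^2\,dt .
\]
The weight $\dot A+s^2A$ is not identically zero, since $A>0$ before $T$ and $A=0$ at $T$. Brownian motion has full support, so $\Gamma$ is not constant. By compactness, $\sup_z\PP(|\Gamma-z|\le c\mid\cF_{T-1})\le1-c$ for some $c>0$. With Eq.~\ref{eq:seed},
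\[
\PP(|\tilde G|>x)\ge c\,\PP(\tilde S_{T-1}^2>Cx)\ge c\,\PP(\mathcal H,\ R_{1,T-1}>Ce^{yT}).
\]
By Eq.~\ref{eq:FK}, given $\cF_1$, the variable $\log R_{1,T-1}$ has the finite, differentiable limiting cumulant function $\Lambda$. The G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) bounds the last probability below by $e^{-(\mathcal I(y)+o(1))T}$. The theorem applies along every convergent sequence of $(\theta,y)$, so the bound is uniform. Monotonicity of $\tilde f$ covers the gap between the two ranges as $\epsilon\downarrow0$. This proves Eq.~\ref{eq:flow}, and hence $f/\tilde f\to1$ uniformly for $y\in\mathcal Y$.

\emph{Step 3: regularity of the tail.} Given $\alpha$, the three factors of $\tilde G$ are independent, and $\log R_{t_1,t_2}^2$ is Gaussian with variance at least $v=cT$. So $\tilde f$ is the convolution of a nonnegative function with the $N(0,v)$ density. Consequently $e^{u^2/(2v)}\tilde f(u)$ is a Laplace transform and is log-convex. For any $\gamma>0$,
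\[
\log\frac{\tilde f(u+1)}{\tilde f(u)}\ge\frac1{\gamma T}\log\frac{\tilde f(u)}{\tilde f(u-\gamma T)}-\frac{\gamma T+1}{2v}.
\]
Take $u=2yT$ with $\frac{23}{24}\Lambda'(p)\le y\le\Lambda'(q_2)$. The function $\mathcal I$ is $q_2$-Lipschitz to the left of $\Lambda'(q_2)$. By Eq.~\ref{eq:ff} and \ref{eq:flow}, the right side is at least $-q_2/2-C\gamma-o(1)$. Since $q_2<2$, a small fixed $\gamma$ gives $ef(u+1)\ge(1+c)f(u)$. On the other hand,
\[
ef(u+1)-f(u)=\E\big[(e\wedge|G|/x)-(1\wedge|G|/x)\big]\le(e-1)\PP(|G|>x).
\]
Therefore $f(u)\le C\PP(|G|>x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (i) and (ii)]
Let $\ell=1+\operatorname{diam}K$. At step $n<\nu$, let $\eta$ be the learning rate of $\rho_j$. The step moves $\rho_j$ towards zero by $I_n=2|\rho_j|\eta G^+$. Let $\mathcal B_n$ be the event that $n<\nu$ and $2|\rho_j|\eta|G|>\ell$. Such a step leaves $K$. So the events $\mathcal B_n$, $n<N$, are disjoint subsets of $\{\nu\le N\}$.

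If $\eta>0$, put $x=\ell/(2|\rho_j|\eta)$, which is known before the episode. The conditional mean of $I_n\wedge\ell$ is $\ell x^{-1}\E[G^+\wedge x]$. On $\mathcal E$ we have $\sum_{n<\nu\wedge N}(I_n\wedge\ell)\ge\delta$. Lemma \ref{lem:large} gives
\[
\delta\,\PP(\mathcal E)\le C\ell\sum_{n<N}\PP(\mathcal B_n)+N\,o(e^{-\kappa T})\le C\ell\,\PP(\nu\le N)+o(1).
\]
This is (ii).

For (i), choose $\epsilon$ with $(1-\epsilon)\min_K\kappa_1>\kappa$. Use Lemma \ref{lem:mod}(c) for $x\le x_1$ and Lemma \ref{lem:mod}(a) for $x>x_1$. For all $x>0$,
\[
x^{-1}\E[G^+\wedge x]\le CT^{-p/2}\PP(|G|>x)+Ce^{-(1-\epsilon)\kappa_1T}.
\]
The same sum now tends to zero.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $\Lambda_*=\Lambda_{\theta^*}$. As $r\downarrow1$, we have $(\Lambda_*(2r)-r\Lambda_*(2))/(r-1)\to\kappa_2(\theta^*)$ and $\Lambda_*(r)/(r-1)\to\kappa_1(\theta^*)$. Choose $r\in(1,2)$ and then $0<\epsilon<\Lambda_*(2)/6$ such that
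\begin{equation}\label{eq:choice}
\max\{\Lambda_*(2r)-r\Lambda_*(2),\ \Lambda_*(r)\}+9\epsilon<(r-1)\kappa .
\end{equation}
Shrink $K$ around $\theta^*$ so that $|\Lambda-\Lambda_*|\le\epsilon/2$ on $[0,4]$ and $2g_i+s_i^2\ge c$.

\emph{Step 1: the mean update.} Define the matrices
\[
\mathbf A_{ji}=\E\int_0^TA_jS^2\one_{\{\alpha_t=i\}}dt,\qquad \mathbf O_{ji}=\E\int_0^TO_j\one_{\{\alpha_t=i\}}dt .
\]
The drift of $M$ is $gS+d$, and $\E S_t\le T^Ce^{\epsilon T/2}$. Hence
\begin{equation}\label{eq:mean}
\E\,OC_{\rho_j}=-2\rho_j(\mathbf Ag)_j+O(e^{\epsilon T}),\qquad
\E\,OC_{\sigma_j}=\frac\xi{\sigma_j}(\mathbf Od)_j+O(e^{\epsilon T}|g|).
\end{equation}

Fix $v\in\mathbb R^l$ and let $F=(v\cdot A)S$. By Eq.~\ref{eq:Aode}, its drift is $gF-v_\alpha S+\frac\xi2a^2(v\cdot A)$. Apply It\^o's formula to $F^2$, and use $F_T=0$, $d[F]\ge s^2F^2dt$ and $F\,(v\cdot A)\ge0$. This gives
\[
2v^\top\mathbf Av\ge\E\int_0^T(2g+s^2)F^2dt .
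\]
On a short fixed interval before $T$, we have $\sum_i(v\cdot A(t,i))^2\ge c(T-t)^2|v|^2$. There also $\E[S_t^2\one_{\{\alpha_t=i\}}]\ge ce^{\Lambda(2)T}$, by Eq.~\ref{eq:FK} and \ref{eq:seed}. So $v^\top\mathbf Av\ge e^{(\Lambda_*(2)-\epsilon)T}|v|^2$.

Next let $F=v\cdot O(t,\alpha_t)$, which has drift $-v_\alpha$. Now $2v^\top\mathbf Ov=\E F_0^2+\E[F]_T$. We have $\sum_jO_j=T-t$ and $O_j(t,i)=(T-t)\delta_{ij}+O((T-t)^2)$. By irreducibility, the switches shortly before $T$ give $\E[F]_T\ge c\osc(v)^2$, where $\osc(v)=\max v-\min v$. By mixing, $F_0=T\varpi\cdot v+O(\osc v)$. Hence $v^\top\mathbf Ov\ge c|v|^2$.

\emph{Step 2: a Lyapunov function.} Let $\cL=\cL_1+\cL_2$, where
\[
\cL_1=\frac12\sum_j(1+a_j^2)\Big(\rho_j-\frac{2a_j\rho_j^*}{1+a_j^2}\Big)^2,\qquad
\cL_2=\sum_j\Big(\frac{\sigma_j^2-(\sigma_j^*)^2}2-(\sigma_j^*)^2\log\frac{\sigma_j}{\sigma_j^*}\Big).
\]
Then $\cL\asymp|g|^2+|d|^2\asymp|\theta-\theta^*|^2$. Also $\rho_j\partial_{\rho_j}\cL_1=g_j$, $|\nabla_\sigma\cL_1|\le C|g|$ and $\partial_{\sigma_j}\cL_2=-2\sigma_jd_j/\xi$.

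Put $\omega=e^{-4\epsilon T}$ and $\eta=T/(N\omega)$. Use the rate $\eta e^{-\Lambda_*(2)T}$ for each $\rho_j$ and the rate $\eta\omega$ for each $\sigma_j$. Let $\Delta_n$ be the resulting step, and let $\E_n$ denote expectation given the earlier episodes. For $n<\nu$, Step 1 gives
\begin{align*}
\nabla\cL\cdot\E_n\Delta_n
&\le\eta\Big(-2e^{-\epsilon T}|g|^2+Ce^{(\epsilon-\Lambda_*(2))T}+C\omega e^{\epsilon T}|g|-c\omega|d|^2\Big)\\
&\le\frac TN\big(-c\cL+Ce^{-\epsilon T}\big).
\end{align*}
The second line uses $C\omega e^{\epsilon T}|g|\le e^{-\epsilon T}|g|^2+C^2\omega e^{-\epsilon T}$ and $\Lambda_*(2)>6\epsilon$.

\emph{Step 3: the noise.} By Eq.~\ref{eq:Gmom} and \ref{eq:choice}, $\E\sum_{n<\nu\wedge N}|\Delta_n|^r\to0$. So the largest step and the sum of the second-order Taylor remainders of $\cL$ tend to zero in probability. For martingale differences and $1\le r\le2$, $\E|\sum z_n|^r\le2\sum\E|z_n|^r$ (von Bahr and Esseen, 1965). With Doob's inequality, the partial sums of $\nabla\cL\cdot(\Delta_n-\E_n\Delta_n)$ tend to zero uniformly, in probability. Thus, uniformly in $m<n\le\nu\wedge N$,
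\[
\cL(\theta^{(n)})\le\cL(\theta^{(m)})-\frac{cT}N\sum_{k=m}^{n-1}\cL(\theta^{(k)})+o_\PP(1).
\]
Suppose that $\cL(\theta^{(0)})<\min_{\partial K}\cL$. Taking $m=0$ shows that, with probability tending to one, $\nu>N$ and $\min_{k<N}\cL(\theta^{(k)})\le C/T$. Taking $m$ to be the minimizing index gives $\cL(\theta^{(N)})\to0$ in probability.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:clip} and \ref{cor:merton}}

\begin{proof}[Proof of Corollary \ref{cor:clip}]
Put $x=x_T/(2|\rho_j|)$. By Lemma \ref{lem:mod}(b) and (c), the clipped update of $|\rho_j|$ has mean
\[
2|\rho_j|\big(\E[G^-\wedge x]-\E[G^+\wedge x]\big)\ge|\rho_j|\,\E[G^-\wedge x]\ge c(x\wedge1).
\]
Let $e_n=\max_K|\rho_j|-|\rho_j^{(n)}|$. Projection is nonexpansive, so $\E_ne_{n+1}^2\le e_n^2-c_T\eta_ne_n+C_T\eta_n^2$, with positive constants that depend on $T$. Almost-supermartingale convergence (Robbins and Siegmund, 1971) shows that $e_n$ converges and $\sum\eta_ne_n<\infty$ almost surely. Hence $e_n\to0$.
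\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:merton}]
For both utilities, $d\,\mathcal U(X)=\mathcal U(X)(\frac k2\rho^2dt-k\rho\,dZ)$. So $S=e^{\beta T}|V^\rho|$ satisfies Eq.~\ref{eq:S} with $\xi=0$ and the stated coefficients, and $S_0\asymp1$. Also $OC_{\rho_j}=-k\rho_je^{-2\beta T}G_j$. The factor $e^{-2\beta T}$ is known before each episode, so it can be absorbed into the learning rate. This gives (i) and (ii).

For (iii), omit the $\sigma$ coordinates and take $\cL=\frac k2|\rho-\rho^*|^2$, so that again $\rho_j\partial_{\rho_j}\cL=g_j$. Multiply the rate by $\frac2ke^{2\beta(\rho^*)T}$. This leaves the scalar factor $e^{2(\beta(\rho^*)-\beta(\rho))T}$. Shrink $K$ so that this factor lies between $e^{-\epsilon T/8}$ and $e^{\epsilon T/8}$. The bounds in Steps 1--3 then hold with the factor included.
\end{proof}

\subsection{Proof of Theorem \ref{thm:replay}}

\begin{proof}
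Eq.~\ref{eq:U} and \ref{eq:ibp} define the updates for each market path, simultaneously for all $\theta$. We need bounds that are uniform on $K$.

The variables $J_t^D$ and $\int H_-dJ^D$ are holomorphic in $\theta$ near $K$. The mean value inequality, the It\^o isometry and Doob's inequality give
\begin{equation}\label{eq:unifJ}
\E\sup_{\theta\in K}\sup_{t\le T}|J_t^D|^2\le CT,\qquad \E\sup_{\theta\in K}\Big|\int_0^TH_-dJ^D\Big|^2\le CT^5 .
\end{equation}
So, with probability tending to one, the first term of $\Xi$ vanishes on all of $K$.

Since $K$ is contracting, there is $\epsilon\in(0,1)$ with $\Lambda(2\epsilon)\le-c$ on $K$. Let $W^i=\int\one_{\{\alpha=i\}}dW$. If $|\theta-\theta'|\le\gamma$, then
\[
R^\theta_{u,t}\le CR^{\theta'}_{u,t}\exp\Big(C\gamma(t-u)+C\gamma\sum_i|W_t^i-W_u^i|\Big).
\]
Cover $K$ by finitely many balls of small radius $\gamma$. By Cauchy--Schwarz and Eq.~\ref{eq:FK}, $\E\sup_KR_{u,t}^\epsilon\le Ce^{-c(t-u)}$. Summing over unit intervals gives $\E\sup_K\bar S_t^\epsilon\le C$.

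Given $\cM$, the variables $L_m$ and $S_{T-m}$ are independent, and $\E[S_t^2\mid\cM]\le3\bar S_t^2$. Moreover, $\sup_K\E[L_m^C\mid\cM]$ is at most $C(1+n_m)^C\exp(C\sum_i\osc W^i)$, with the oscillation taken over the block. This has bounded moments. Take $r>4/\epsilon$ in Lemma \ref{lem:path}. By subadditivity and Cauchy--Schwarz,
\[
\E\Big(\sup_K\sum_mm^{-r}\,\E\big[L_m^C(1+S_{T-m}^2)\mid\cM\big]\Big)^{\epsilon/4}\le C\sum_mm^{-r\epsilon/4}\le C .
\]
Hence $\sup_K\E[G\mid\cM]\le-c_0T^3+O_\PP(1)$, which proves the bound for $OC$.

For the martingale loss, put $\Upsilon=S_T+2\sup_t|J_t^D|$. Then $M_T-M_t\le\Upsilon-S_t-\frac\xi2(T-t)$. Using $S(\Upsilon-S)\le\Upsilon^2/4$ and Eq.~\ref{eq:AH},
\[
-\frac{ML_{\rho_j}}{2\rho_j}=\int_0^T(AS+H)(M_T-M_t)\,dt\le CT^2\Upsilon^2+CT^3\Upsilon-cT^4 .
\]
By Eq.~\ref{eq:unifJ} and the bound on $\bar S_T$, $\sup_K\E[\Upsilon^2\mid\cM]=O_\PP(T)$. This proves the bound for $ML$.

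Finally, fix a market path on which both bounds hold. Then $U$ is Gaussian, and $d[S]$ consists of $(s^2S^2+2\xi a^2S)dt$ and finitely many squared jumps. So both updates have conditional second moments bounded on $K$. The argument for Corollary \ref{cor:clip} gives convergence to the boundary.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:test} and \ref{thm:white}}

\begin{proof}[Proof of Theorem \ref{thm:test}]
At $\theta^*$ we have $p=1$, and $S_T$ is tight by Lemma \ref{lem:weak}. Since $M_T-M_0=S_T-S_0-\xi T/2+J_T^D$, the claim holds for constant $\varphi$. By linearity we may assume $\varphi_\infty=0$.

The integral is then a martingale with predictable quadratic variation at most $C\int_0^T\varphi^2(1+S^2)dt$. The process $S$ is a submartingale with $\E S_T\le CT$, so $\PP(\sup S>kT)\le C/k$. For every $\epsilon>0$, Lemma \ref{lem:weak} gives
\[
\E\big[\varphi^2(1+S_t^2)\one_{\{S_t\le kT\}}\big]\le C_\epsilon+C\epsilon^2kT .
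\]
Let $T\to\infty$, then $\epsilon\to0$, then $k\to\infty$. The predictable quadratic variation is $o_\PP(T^2)$, so the martingale is $o_\PP(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
By Eq.~\ref{eq:S},
\[
dM^\circ=d_{\alpha_t}\,dt+S\big((1+a^2)\rho^2dt-2a\rho\,dZ\big)+a\sqrt{2\xi}\,U\,dB .
\]
The matrix $\Sigma_t$ depends only on the market up to time $t$. It is invertible for $t\ge1$, since $U_t$ is a nondegenerate Gaussian given $\cM$. Localize by market stopping times that bound $\Sigma_t$ and $\Sigma_t^{-1}$. Averaging over $B$ then removes the $dB$ integral and, by the stochastic Fubini theorem, commutes with the others. As $\E[\Sigma_t^{-1}\psi_t\psi_t^\top\mid\cM]$ is the identity,
\[
\Gamma_j^0=d_j\tau_j,\qquad \Gamma_j^1=\rho_j\tau_j\big((1+a_j^2)\rho_j-2a_j\hat\rho_j\big).
\]

We have $d_j=\xi(\sigma_j^*+\sigma_j)(\sigma_j^*-\sigma_j)/(2\sigma_j^2)$. So for large $n$, each step multiplies $|\sigma_j-\sigma_j^*|$ by at most $1-c\eta_n$, and $a_j\to1$. The update of $\rho_j$ moves it a fraction $\eta_n(1+a_j^2)$ of the way to $2a_j\hat\rho_j/(1+a_j^2)$, which tends to $\hat\rho_j$. Hence $\rho_j\to\hat\rho_j$.

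Given $\alpha$, the integrals $\int_1^T\one_{\{\alpha_t=j\}}dW$ are independent $N(0,\tau_j)$ variables. The log-likelihood of $\rho$ is $\sum_j\tau_j(\rho_j\hat\rho_j-\rho_j^2/2)$, with Fisher information $\diag(\tau_j)$. This gives the last claim.
\end{proof}

\end{document}
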